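# The price of not knowing the optimal input for a linear system observed in fractional noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear system with $d$ unknown parameters is driven by an input of energy $T$ and observed on $[0,T]$ in fractional noise. The optimal input frequencies depend on the parameters. Under nondegeneracy conditions, we show that the normalized minimax risk over all feedback inputs and all estimators is $1+(\Gamma+o(1))\log T/T$. The constant $\Gamma$ is the value of a deterministic scheduling problem. It is approached by inputs that move energy between the frequencies periodically on a logarithmic scale. Keeping the proportions fixed, as certainty equivalence does, can be worse by a factor $d/\mathrm e$. With $m$ stages, the best remainder has exact order $T^{1/m-1}$. For the damped oscillator, $\Gamma$ is explicit.

## 1. Introduction

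### 1.1 Historical survey

An optimal experiment usually depends on the parameter it is meant to measure [3]. For a stable linear system under an energy constraint, the optimal input is a finite sum of sinusoids [10], whose frequencies are in general unknown. Ovseevich, Khasminskii and Chow [11] resolved this for white noise with a pilot experiment followed by a tuned input.

Design under fractional noise was studied by Brouste, Kleptsyna and Popier [1]. Cai and Lv [2] considered a damped oscillator whose best frequency depends on the unknown stiffness. They proposed a two-stage procedure aiming at normalized risk $1+o(1)$. In discrete time, first-order optimality of the certainty-equivalence rule is proved in [6], and finite-sample guarantees are given in [14].

First-order theory cannot rank these procedures, and it does not say what ignorance of the optimal input costs. We determine this cost exactly. To our knowledge, no second-order minimax result was known for input design in dynamical systems, even with white noise.

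There are precedents in other settings. Second-order questions for static designs appear in [4, 7]. Logarithmic learning costs are classical in stochastic approximation and adaptive control [8, 13], and one was predicted for adaptive phase measurement [16]. We borrow the van Trees method from [5], its use for cumulative losses from work such as [17], and geometric stage sizes from batched bandits [12].

Two features of the present problem need new arguments. First, an arbitrary feedback input has no instantaneous frequency, and its loss is nonlocal in time. We recover both with a bank of causal filters. Second, energy spent at one frequency helps to locate the others, so the order of spending matters. This produces the scheduling problem.

Section 2 states the results. Section 3 reduces them to two lemmas, which are proved in Section 4.

### 1.2 The Model and Statement of the Problem

We identify a causal filter with its transfer function and start all filters at rest at time $0$. Thus the Riemann–Liouville integral $I^\alpha$ is $z^{-\alpha}$. The model is

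$$x=G_\vartheta u,\qquad dY_t=x(t)\,dt+dV^H_t,\qquad 0\le t\le T. \tag{1.1}$$

Here $G_\vartheta(z)=C(\vartheta)(z-A(\vartheta))^{-1}B(\vartheta)$ is scalar and $A(\vartheta)$ is Hurwitz. The matrices are real and $C^\infty$ near a compact convex set $\Theta\subset\mathbb R^d$. The parameter lies in a compact set $\mathbb K\subset\operatorname{int}\Theta$ that is the closure of its interior.

Let $H\in[\frac12,1)$ and $a=H-\frac12$. The fractional Brownian motion is normalized as in [9]:
$$V^H_t=\int_{\mathbb R}\big((I^a)^*\mathbf 1_{[0,t]}\big)\,dW,$$
where $W$ is a two-sided Brownian motion and the adjoint is taken on the whole line.

Fix $\beta\in[0,a]$. The admissible inputs are

$$u=I^\beta v,\qquad \int_0^T v(t)^2\,dt\le T, \tag{1.2}$$

where $v$ is any real nonanticipating functional of $Y$ and of an independent random seed. A *strategy* is an admissible input together with an estimator $\hat\vartheta$.

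The choice $\beta=0$ constrains the physical energy. The choice $\beta=a$ constrains a derivative of order $H-\frac12$, in the spirit of [2]. For $H>\frac12$, the derivative in [2] is weighted and gives a different norm. We make no claim about that norm, and we use no result of [2].

Put $\gamma=a-\beta$. With $\nabla=\nabla_\vartheta$, define
$$L_\vartheta(z)=z^\gamma G_\vartheta(z),\qquad F_\vartheta(\omega)=\operatorname{Re}\big(\nabla L_\vartheta(i\omega)\,\nabla L_\vartheta(i\omega)^*\big).$$
The matrix $F_\vartheta(\omega)$ is the information per unit of energy at frequency $\omega$. Given frequencies $\omega_j(\vartheta)$ and weights $p_j(\vartheta)$, $j=1,\dots,N$, set
$$M_\vartheta(n)=\sum_j n_jF_\vartheta(\omega_j(\vartheta)),\qquad M_\vartheta=M_\vartheta(p(\vartheta)),\qquad \Phi(\vartheta)=\operatorname{tr}M_\vartheta^{-1},$$
$$\Lambda_\vartheta=M_\vartheta^{-2}/\Phi(\vartheta),\qquad D_\vartheta(\omega)=1-\operatorname{tr}\big(\Lambda_\vartheta F_\vartheta(\omega)\big).$$

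We assume the following on $\Theta$.

**(A1)** There are smooth functions $0<\omega_1<\dots<\omega_N$ and $p_j>0$, with $\sum p_j=1$, such that $M_\vartheta$ is invertible and $D_\vartheta\ge0$. The zeros of $D_\vartheta$ are exactly $\pm\omega_j(\vartheta)$, and $\kappa_j:=\frac12D_\vartheta''(\omega_j)>0$.

**(A2)** For some $c>0$ and all $\vartheta,\vartheta',\vartheta''$,
$$\sum_j\big|G_\vartheta(i\omega_j(\vartheta''))-G_{\vartheta'}(i\omega_j(\vartheta''))\big|\ge c|\vartheta-\vartheta'|.$$

By the equivalence theorem [15], (A1) says that $(\omega_j,p_j)$ is a nondegenerate optimal design for the mean square error. Given (A1), condition (A2) holds on every sufficiently small ball, because $\sum_jF_\vartheta(\omega_j)$ is invertible.

The normalized risk and its minimax value are
$$\mathcal R_T(\vartheta)=\frac{T\,\mathbf E_\vartheta|\hat\vartheta-\vartheta|^2}{\Phi(\vartheta)},\qquad \mathcal R_T^*(\mathbb K)=\inf_{\text{strategies}}\ \sup_{\vartheta\in\mathbb K}\mathcal R_T(\vartheta).$$
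Efficiency in the sense of [2] corresponds to $\sup_{\mathbb K}\mathcal R_T=1+o(1)$. Our problem is to find the smallest possible remainder.

## 2. Main Results

### 2.1 Case of unrestricted feedback

Let $q_j=\nabla\omega_j(\vartheta)$. For $n\in(0,\infty)^N$, put $|n|=\sum_jn_j$ and
$$c_j(n)=\kappa_j\,q_j^\top M_\vartheta(n)^{-1}q_j .$$
If energies $n$ have already been spent, $c_j(n)$ is the fraction of further energy at frequency $j$ that mistuning will waste.

A *cycle* is an absolutely continuous path $n:[0,1]\to(0,\infty)^N$, nondecreasing in each coordinate, with $n(1)=\lambda n(0)$ for some $\lambda>1$. Its *cost* is $\int\sum_jc_j(n)\,dn_j$. Define

$$\Gamma(\vartheta)=\inf_{\text{cycles}}\ \frac1{\log\lambda}\int\sum_j c_j(n)\,dn_j. \tag{2.1}$$

As an infimum of continuous functions, $\Gamma$ is upper semicontinuous.

We say that $\vartheta$ is *in general position* if no $q_j$ lies in the range of a singular matrix of the form $\sum_{l\in S}F_\vartheta(\omega_l)$, where $S\subset\{1,\dots,N\}$ may be empty. When $d=1$ or $N=1$, this only means that $q_j\ne0$ for all $j$.

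**Theorem 1.** *We have*
$$\limsup_{T\to\infty}\frac{T}{\log T}\big(\mathcal R_T^*(\mathbb K)-1\big)\le\max_{\mathbb K}\Gamma .$$
*For every $\vartheta_0\in\mathbb K$ in general position, the corresponding lower limit is at least $\Gamma(\vartheta_0)$. In particular, if all points of $\mathbb K$ are in general position, then*
$$\boxed{\ \mathcal R_T^*(\mathbb K)=1+\Big(\max_{\mathbb K}\Gamma+o(1)\Big)\frac{\log T}{T}.\ }$$

When $\mathbb K$ shrinks to a point $\vartheta_0$ in general position, both bounds tend to $\Gamma(\vartheta_0)$.

Spending energy in fixed proportions $w$ corresponds to a ray in (2.1). Its value is
$$\Gamma_w=\sum_jw_jc_j(w)\ge\Gamma.$$
Certainty equivalence corresponds to $w=p(\vartheta)$.

**Theorem 2.**

*(a) If $N\le2$, then $\Gamma=\inf_w\Gamma_w$.*

*(b) If the matrix $(\partial c_j/\partial n_l)(w)$ is not symmetric, then $\Gamma<\Gamma_w$.*

*(c) Let $\gamma=0$. For every $d\ge3$, there is a system satisfying (A1) and (A2) near $\vartheta=0$, with $0$ in general position, for which*
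$$\Gamma(0)<\mathrm e,\qquad \Gamma_w(0)\ge d\quad\text{for every }w.$$

### 2.2 Case of finitely many stages

A strategy has *$m$ stages* if there are deterministic times $0=t_0\le\dots\le t_m=T$ such that $v$ on $(t_{l-1},t_l]$ is determined at time $t_{l-1}$. Let $\mathcal R_T^{(m)}(\mathbb K)$ be the minimax risk over such strategies.

**Theorem 3.** *Suppose that all the $q_j$ are nonzero at some point of $\mathbb K$. Then, for each $m\ge2$,*
$$\mathcal R_T^{(m)}(\mathbb K)-1\asymp T^{1/m-1}.$$

Thus every two-stage procedure wastes at least of order $\sqrt T$ units of energy, while only $\Gamma\log T$ is unavoidable.

### 2.3 Case of the damped oscillator

**Corollary.** *Let $x''+kx'+\vartheta x=u$, with $k>0$ known, and let $\mathbb K=[\vartheta_1,\vartheta_2]$ with $0<\vartheta_1<\vartheta_2$.*

*If $\gamma=0$ and $k^2<2\vartheta_1$, then*
$$\inf_{\text{strategies}}\ \sup_{\vartheta\in\mathbb K}\frac{16\,T\,\mathbf E_\vartheta(\hat\vartheta-\vartheta)^2}{(k^4-4k^2\vartheta)^2}=1+\Big(\frac{k^2(4\vartheta_2-k^2)}2+o(1)\Big)\frac{\log T}T .$$

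*If $\gamma>0$, the expansion of Theorem 1 holds without restriction on $k$, with*
$$\Gamma(\vartheta)=\frac{2\big((\vartheta-s)^2+k^2s\big)\big((2-\gamma)s+\gamma\vartheta\big)^2}{s^{1+\gamma}\sqrt{(2-\gamma)^2(2\vartheta-k^2)^2+4\gamma(4-\gamma)\vartheta^2}} .$$
*Here $s=\omega_1^2$ is the positive root of*
$$Q(s):=(4-\gamma)s^2-(2-\gamma)(2\vartheta-k^2)s-\gamma\vartheta^2.$$

## 3. Preliminary Results

Write $\|f\|_t^2=\int_0^t|f|^2$. Let $\mathcal A$ be the algebra of functions that are analytic in the right half-plane and continuous on its closure, including at infinity. For $\Psi\in\mathcal A$, causality and Plancherel's theorem give
$$\|\Psi v\|_t\le\|\Psi\|_\infty\|v\|_t.$$

### 3.1 Transformation of the Model

Put $y_\vartheta=L_\vartheta v$ and $Z_t=\int_0^ty_\vartheta\,ds+W_t$. Since $x=I^ay_\vartheta$, the process $Y$ is the sum of $I^aZ$ and a functional of $(W_s)_{s\le0}$.

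Let $\mathcal F_t$ be generated by the seed, $(W_s)_{s\le0}$ and $(Z_s)_{0\le s\le t}$. Every admissible input is a nonanticipating functional of these data, and the functional does not involve $\vartheta$. We prove the lower bounds for this larger filtration.

Since $\gamma<\frac12$, the filter $L_\vartheta$ and its derivatives in $\vartheta$ belong to $\mathcal A$ and have square-integrable kernels. Hence $y_\vartheta$ and its derivatives are bounded by $C\sqrt T$.

By Girsanov's theorem, the closed loop has a weak solution that is unique in law. Let $\mathbf P^0$ be the law under which $Z$ is a Brownian motion independent of $\mathcal F_0$. The density of the solution on $\mathcal F_t$ with respect to $\mathbf P^0$ is
$$\mathcal L_t(\vartheta)=\exp\Big(\int_0^ty_\vartheta\,dZ-\frac12\int_0^ty_\vartheta^2\,ds\Big).$$
We take a version that is smooth in $\vartheta$.

### 3.2 Fisher information and wasted energy

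Extend $v$ by zero outside $[0,T]$. Define
$$\mathcal I_t=\int_0^t\nabla y_\vartheta\nabla y_\vartheta^\top ds,\qquad \rho=T-\|v\|_T^2+\frac1{2\pi}\int_{\mathbb R} D_\vartheta(\omega)|\hat v(\omega)|^2d\omega,$$
and
$$\Omega_\vartheta(z)=(z+1)^{-2N}\prod_{j=1}^N\big(z^2+\omega_j(\vartheta)^2\big).$$
By (A1) and compactness, $|\Omega_\vartheta(i\omega)|^2\le CD_\vartheta(\omega)$. Plancherel's theorem gives, on every path,

$$\operatorname{tr}(\Lambda_\vartheta\mathcal I_T)\le T-\rho,\qquad \|v\|_T^2\ge T-\rho,\qquad \|\Omega_\vartheta v\|_T^2\le C\rho. \tag{3.1}$$

By a *prior* we mean the standard smooth bump density $\pi$ on a ball in $\mathbb K$. In the lower bounds, $\mathbf P$ and $\mathbf E$ refer to the joint law of $\vartheta$ and the data, and
$$S_t=\nabla\log(\pi\mathcal L_t)=\nabla\log\pi+\int_0^t\nabla y_\vartheta\,dW .$$

We apply the van Trees argument with the matrix $\mathsf A=M_\vartheta^{-1}/\Phi$, which has trace one. By projection, we may assume $\hat\vartheta\in\Theta$. Integration by parts in $\vartheta$ gives
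$$\mathbf E\big[(\hat\vartheta-\vartheta)^\top(\mathsf AS_T+\operatorname{div}\mathsf A)\big]=1.$$
The stochastic integral is centered given $\vartheta$, so
$$\mathbf E\big[\Phi\,|\mathsf AS_T+\operatorname{div}\mathsf A|^2\big]=\mathbf E\operatorname{tr}(\Lambda_\vartheta\mathcal I_T)+C_\pi ,$$
where $C_\pi$ does not depend on $T$ or the strategy. The Cauchy–Schwarz inequality and (3.1) yield

$$\sup_{\mathbb K}\mathcal R_T\ge\frac{T}{T-\mathbf E\rho+C_\pi}\ge1+\frac{\mathbf E\rho-C_\pi}{T}. \tag{3.2}$$

### 3.3 The estimation procedure

In the upper bounds, $X=O(h)$ means that each $L^p(\mathbf P_\vartheta)$ norm of $X$, $p<\infty$, is at most $C_ph$. The bound is uniform in $\vartheta\in\mathbb K$, in $T$ and in all indices. We identify $\mathbb C$ with $\mathbb R^2$.

Fix a real $\chi\in C_c^\infty(0,1)$ with $\int\chi^2=1$. On a slot $[t_0,t_0+\tau]$ with $\tau\ge cT/\log T$, put
$$f(t)=\tau^{-1/2}\chi\big((t-t_0)/\tau\big)\mathrm e^{i\omega t}.$$
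A *burst* of energy $e$ and frequency $\omega$ uses the input $v=\sqrt e\,\operatorname{Re}f/\|\operatorname{Re}f\|_2$ on this slot. It records
$$X=\sqrt2\,(i\omega)^a\int\bar f\,dY.$$
Both $e$ and $\omega$ may depend on the observations up to $t_0$. The frequency lies in $T^{-1}\mathbb Z$ and in a fixed compact subset of $(0,\infty)$.

**Lemma 3.1.** *For every admissible input containing this burst,*
$$X=\sqrt e\,L_\vartheta(i\omega)+\xi+O(T^{-4/3}),$$
*where $\xi$ is standard Gaussian in $\mathbb R^2$, measurable with respect to $\mathcal F_{t_0+\tau}$, and independent of $\mathcal F_{t_0}$.*

*Proof.* Define $f_1$ like $f$, with $\chi'$ in place of $\chi$. For $\Psi=z^{-a}$ or $\Psi=z^{-\beta}G_\vartheta$, there is a bounded coefficient $c_\Psi$ such that

$$\big\|\Psi^*f-\overline{\Psi(i\omega)}f-c_\Psi\tau^{-1}f_1\big\|_{L^2(\mathbb R)}\le C\tau^{-2}. \tag{3.3}$$

To see this, apply Taylor's formula to the Fourier multiplier within distance $\omega/2$ of $\omega$. Elsewhere, use the rapid decay of $\hat\chi$ and the local square integrability of the multiplier.

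We have $\int f\bar f_1=\int\chi\chi'=0$. The integrals of $f^2$, $ff_1$ and $f_1^2$ decay faster than any power of $\tau$. Pairing (3.3) with $v$ shows that the drift part of $X$ is $\sqrt eL_\vartheta(i\omega)+O(\sqrt T\tau^{-2})$.

By (3.3) with $\Psi=z^{-a}$, the noise part is $\sqrt2\int(\bar f+c'\tau^{-1}\bar f_1)\,dW$ plus a remainder, with $c'$ bounded. Given $\mathcal F_{t_0}$, the first term is centered Gaussian with covariance $\mathrm{Id}+O(\tau^{-2})$. Normalize it to obtain $\xi$.

For each of the $O(T)$ possible frequencies, the remainder is a Wiener integral of variance $O(\tau^{-4})$. Its maximum over these frequencies is therefore $O(\tau^{-2}\sqrt{\log T})$. ∎

We reserve the interval $[0,T/2]$ and energy $\sqrt{\log T}$ for an optional pilot. Put $T'=T-\sqrt{\log T}$.

A *schedule* is a sequence $0=n^0,n^1,\dots,n^R$ in $\mathbb R^N$, with $R\ge1$. Put $\sigma_0=1$, $\sigma_r=|n^r|$ for $1\le r\le R$, and $\sigma_{R+1}=T'$. We require $\sigma_1\ge1$ and, for a fixed $c>0$,
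$$n_j^r-n_j^{r-1}\ge c\,\sigma_r\quad(1\le r\le R),\qquad n^R_j\le\tfrac12T'\min_\Theta p_j .$$
The $\sigma_r$ then grow at least geometrically, so $R=O(\log T)$. Let $\lambda=\max_{1\le r\le R+1}\sigma_r/\sigma_{r-1}$.

Divide $[T/2,T]$ into $N(R+1)$ equal slots and fix $\hat\vartheta_0\in\Theta$. Round $r=1,\dots,R+1$ proceeds as follows.

1. For each $j$, play a burst of energy $n_j^r-n_j^{r-1}$ at the frequency $\omega_j(\hat\vartheta_{r-1})$, rounded to $T^{-1}\mathbb Z$. In the last round, take $n^{R+1}=T'p(\hat\vartheta_R)$.
2. Index the bursts of rounds $1,\dots,r$ by $b$, with energies $e_b$, frequencies $\nu_b$ and records $X_b$. Let $\hat\vartheta_r$ be a measurable minimizer over $\vartheta'\in\Theta$ of
$$\sum_b\big|X_b-\sqrt{e_b}\,L_{\vartheta'}(i\nu_b)\big|^2 .$$

The final estimator is $\hat\vartheta_{R+1}$.

### 3.4 Proof of Theorem 1

The theorem follows from two lemmas.

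**Lemma 3.2.** *Uniformly on $\mathbb K$, this procedure satisfies*
$$T\big(\mathcal R_T(\vartheta)-1\big)=O\big(\lambda R+\sqrt{\log T}\big).$$
*If $\lambda$ stays bounded, then*

$$T\big(\mathcal R_T(\vartheta)-1\big)=\sum_{r=2}^R\sum_jc_j(n^{r-1})(n_j^r-n_j^{r-1})+O(\sqrt{\log T}). \tag{3.4}$$

*The schedule may be selected at time $T/2$ from a list of fixed finite length. The sum in (3.4) is then replaced by its expectation.*

**Lemma 3.3.** *Let $\vartheta_0\in\mathbb K$ be in general position, and let $\Gamma'<\Gamma(\vartheta_0)$. There is a prior such that, for all large $T$, every admissible input satisfies $\mathbf E\rho\ge\Gamma'\log T$.*

Lemma 3.3 and (3.2) give the lower bound.

For the upper bound, fix $\varepsilon>0$. Multiplying a cycle $n(t)$ by $\mathrm e^{st}$, with $s>0$ small, makes it strictly increasing and changes its value arbitrarily little. Approximate its cost by a left Riemann sum. Repeat the resulting finite sequence under dilation for as long as the bound on $n^R$ allows. This gives a schedule with bounded $\lambda$.

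The $c_j$ are homogeneous of degree $-1$. So the sum in (3.4) is $\widetilde\Gamma(\vartheta)\log T+O(1)$, where the continuous function $\widetilde\Gamma$ is the Riemann sum divided by the logarithm of the dilation. By compactness, there are finitely many such schedules with
$$\min_l\widetilde\Gamma_l\le\max_{\mathbb K}\Gamma+\varepsilon\quad\text{on }\mathbb K .$$

As the pilot, play one round with equal energies of total $\sqrt{\log T}$. Step 1 of Section 4.1 shows that its estimate $\bar\vartheta$ has error $O((\log T)^{-1/4})$. Choose $l$ to minimize $\widetilde\Gamma_l(\bar\vartheta)$. The expected coefficient of $\log T$ then converges uniformly to $\min_l\widetilde\Gamma_l(\vartheta)$. Let $\varepsilon\to0$. ∎

**Remark.** For a schedule with fixed proportions $w$, the sum in (3.4) equals
$$\Gamma_w\sum_{r=2}^R\Big(\frac{\sigma_r}{\sigma_{r-1}}-1\Big)\ge\Gamma_w\log T-O(1).$$
So Theorem 2 compares the actual risks of procedures.

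### 3.5 Proof of Theorem 2

**(a)** Write $n=|n|w$, with $w$ in the simplex. Then
$$\sum_jc_j(n)\,dn_j=\Gamma_w\,d\log|n|+\sum_jc_j(w)\,dw_j.$$
Along a cycle, $w$ describes a closed loop. For $N\le2$ the simplex has dimension at most one, so the last term integrates to zero.

**(b)** Go from $w$ to $(1+s)w$ by raising one coordinate at a time, in some order $\prec$. By Taylor's formula, the cost minus $\Gamma_w\log(1+s)$ equals
$$\frac{s^2}2\sum_{l\prec j}w_lw_j\Big(\frac{\partial c_j}{\partial n_l}-\frac{\partial c_l}{\partial n_j}\Big)(w)+O(s^3).$$
Exchanging two adjacent indices changes the sign of exactly one term, so the sum is nonzero for some order. Reversing the order changes the sign of the sum, so it is negative for some order.

**(c)** Let $b_1,\dots,b_d$ be the Lagrange polynomials for the nodes $1^2,\dots,d^2$, and let $b_0(s)=\prod_j(s-j^2)$. There is a real Hurwitz polynomial $h$ of degree $2d$ with
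$$|h(i\omega)|^2=\sum_{j=0}^db_j(\omega^2)^2 .$$
Put $B_j(z)=b_j(-z^2)/h(z)$. By interpolation, choose real, stable, strictly proper rational functions $C_j$ with $C_j(il)=\delta_{jl}$ for $l=1,\dots,d$. For vectors $g_j\in\mathbb R^d$ to be chosen, set
$$G_\vartheta=\sum_{j=1}^d\vartheta_j\big(B_j+(g_j^\top\vartheta)B_0C_j\big).$$

For every $\vartheta$, we have $F_\vartheta(j)=\mathbf e_j\mathbf e_j^\top$, where $\mathbf e_j$ is the $j$th basis vector. At $\vartheta=0$, the design $\omega_j=j$, $p_j=1/d$ gives $\Lambda_0=\mathrm{Id}$ and $D_0(\omega)=|B_0(i\omega)|^2$. This function has nondegenerate zeros exactly at $\pm1,\dots,\pm d$.

This design is a critical point of
$$(\omega,p)\mapsto\operatorname{tr}\Big(\sum_jp_jF_0(\omega_j)\Big)^{-1},\qquad \sum_j p_j=1 .$$
The Hessian there is $2\Phi\sum_jp_j\kappa_j(\delta\omega_j)^2$ plus a positive definite quadratic form in the first variation of the information matrix. The matrices $\mathbf e_j\mathbf e_j^\top$ are linearly independent, so the Hessian is positive definite. It does not depend on the $g_j$.

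The implicit function theorem gives a smooth critical point for small $\vartheta$. At that point $D_\vartheta(\omega_j)=D_\vartheta'(\omega_j)=0$. Since $D_\vartheta\to D_0$ uniformly, and locally in $C^2$, condition (A1) holds on a small ball. So does (A2).

At the original design, the gradient in $p$ does not depend on $\vartheta$. The derivative in $\omega_j$ is a nonzero constant times $(g_j+g_{jj}\mathbf e_j)^\top\vartheta$, which can be any linear form in $\vartheta$. The $\omega$-block of the inverse Hessian is invertible. Hence the vectors $q_j(0)$ can be prescribed freely.

Take $\sqrt{\kappa_j}\,q_j(0)=\mathbf e_{j-1}+\eta\mathbf 1$, with indices modulo $d$ and $\eta>0$. These vectors have no zero coordinate, so $0$ is in general position. Moreover,
$$c_j(n)=\sum_l\frac{(\delta_{l,j-1}+\eta)^2}{n_l}\ge\frac1{n_{j-1}}.$$
Thus $\Gamma_w\ge\sum_jw_j/w_{j-1}\ge d$.

Now start from $n_j=\mathrm e^j$ and multiply $n_1,\dots,n_d$ in turn by $\mathrm e^d$. For $\eta=0$, each step costs $\mathrm e(1-\mathrm e^{-d})$. There are $d$ steps and $\log\lambda=d$. Hence $\Gamma(0)<\mathrm e$ for small $\eta$. ∎

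### 3.6 Proof of Theorem 3

For the upper bound, apply Lemma 3.2 without a pilot, with $R=m-1$ and $n^r=T^{r/m}\mathbf 1/N$.

For the lower bound, choose a unit vector $h$ and a prior on whose support every $q_j^\top h$ is bounded away from zero. For $\vartheta$ in this support and small $s>0$, the function $1/(\Omega_\vartheta\Omega_{\vartheta+sh})$ has simple poles with residues $O(1/s)$. Partial fractions give
$$1=\Psi_1\Omega_\vartheta+\Psi_2\Omega_{\vartheta+sh},$$
with $\Psi_1,\Psi_2\in\mathcal A$ of norm $O(1/s)$. Therefore

$$s^2\|v\|_t^2\le C_1\big(\|\Omega_\vartheta v\|_t^2+\|\Omega_{\vartheta+sh}v\|_t^2\big). \tag{3.5}$$

Put $\varrho=1+\mathbf E\rho$ and $B_l=(\eta^{-3}\varrho)^l$, with $\eta>0$ small. Fix $l\in\{1,\dots,m\}$ and take $s=\eta B_{l-1}^{-1/2}$. Consider the events
$$\mathsf F=\{\|v\|^2_{t_{l-1}}\le B_{l-1},\ \|v\|^2_{t_l}>B_l\},\qquad \mathsf G(\vartheta)=\{\|\Omega_\vartheta v\|_{t_l}^2\ge\varrho/(2C_1\eta)\}.$$
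For each fixed $\vartheta$, both belong to $\mathcal F_{t_{l-1}}$. By (3.5), $\mathsf F\subset\mathsf G(\vartheta)\cup\mathsf G(\vartheta+sh)$. By (3.1) and Markov's inequality, $\mathbf P(\mathsf G(\vartheta))\le C\eta$.

Translating the joint density $\pi\mathcal L_{t_{l-1}}$ by $sh$ gives
$$\mathbf P\big(\mathsf F\cap\mathsf G(\vartheta+sh)\big)\le\mathbf P(\mathsf G(\vartheta))+s\,\mathbf E\big[|S_{t_{l-1}}|\mathbf 1_{\mathsf F}\big].$$
Stop the stochastic integral when $\|v\|_t^2$ first exceeds $B_{l-1}$. This bounds the last expectation by $C\sqrt{B_{l-1}}$, so $\mathbf P(\mathsf F)\le C\eta$.

Sum over $l$ and choose $\eta$ with $Cm\eta\le\frac14$. Then $\|v\|_T^2\le B_m$ with probability at least $\frac34$. Also, $\|v\|_T^2\ge T-2\varrho$ with probability at least $\frac12$. Hence $T\le2\varrho+B_m$, which gives $\varrho\ge cT^{1/m}$. Now apply (3.2). ∎

### 3.7 Proof of the Corollary

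With $s=\omega^2$ and $P=(\vartheta-s)^2+k^2s$, we have
$$F_\vartheta=s^\gamma/P^2,\qquad \partial_s\log F_\vartheta=-Q/(sP).$$
In both cases of the statement, $Q$ has a unique positive root, and this root is simple. So (A1) holds with $N=1$ on an interval $\Theta$ slightly larger than $\mathbb K$. Condition (A2) follows from $1/G_\vartheta-1/G_{\vartheta'}=\vartheta-\vartheta'$.

The root moves with speed $-\partial_\vartheta Q/\partial_sQ>0$, which gives general position. The quantity $\kappa_1q_1^2$ is unchanged when $\omega$ is replaced by $s$. Therefore
$$\Gamma=\frac{\partial_sQ}{2sP}\Big(\frac{\partial_\vartheta Q}{\partial_sQ}\Big)^2\frac{P^2}{s^\gamma},$$
which is the stated formula. For $\gamma=0$, we get $s=\vartheta-k^2/2$, $P=k^2(4\vartheta-k^2)/4$, $\Phi=P^2$ and $\Gamma=2P$. ∎

## 4. Proof of Lemma 3.2 and Lemma 3.3

### 4.1 Upper Bound

All moment bounds below hold for each schedule of a finite list, and all identities between expectations hold conditionally on $\mathcal F_{T/2}$. So we may treat the schedule as deterministic.

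Put $\ell=\sqrt{\lambda R}$, $\Delta_r=\hat\vartheta_r-\vartheta$ and $\mu_b(\vartheta')=L_{\vartheta'}(i\nu_b)\in\mathbb R^2$. Let $\xi_b$ be the independent Gaussian vectors of Lemma 3.1. Summing over the bursts of rounds $1,\dots,r$, define
$$U_r(\vartheta')=\sum_b\sqrt{e_b}\,\nabla\mu_b(\vartheta')^\top\big(X_b-\sqrt{e_b}\mu_b(\vartheta)\big),$$
$$\mathbf S_r=\sum_b\sqrt{e_b}\,\nabla\mu_b(\vartheta)^\top\xi_b,\qquad \mathbf I_r=\sum_be_bF_\vartheta(\nu_b).$$

**Step 1: moments.** By Lemma 3.1, Burkholder's inequality and Sobolev's embedding, $U_r$ and its first two derivatives have supremum $O(\sqrt{\sigma_r})$ on $\Theta$.

Apply (A2) to round $r$. For large $T$, rounding the frequencies only changes the constant. Together with the minimizing property of $\hat\vartheta_r$, this gives
$$c\,\sigma_r|\Delta_r|^2\le\sum_be_b|\mu_b(\hat\vartheta_r)-\mu_b(\vartheta)|^2\le2|\Delta_r|\sup_\Theta|U_r| .$$
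Thus $\Delta_r=O(\sigma_r^{-1/2})$. Condition (A2) also gives $\mathbf I_r\ge c\,\sigma_r\mathrm{Id}$.

**Step 2: expansion.** The probability that $\hat\vartheta_r\in\partial\Theta$ decays faster than any power of $\sigma_r$. Otherwise the normal equation holds. Taylor's formula gives

$$\mathbf I_r\Delta_r=\mathbf S_r+\nabla U_r(\vartheta)\Delta_r-\mathbf B_r[\Delta_r,\Delta_r]+O(\sigma_r^{-1/2}). \tag{4.1}$$

Here $\mathbf B_r=\sum_be_b\mathsf B(\vartheta,\nu_b)$ for a smooth family $\mathsf B$ of bilinear maps.

A superscript $\circ$ will mean that every $\hat\vartheta_{r-1}$ in the design is replaced by $\vartheta$, and that the rounding and the remainders of Lemma 3.1 are dropped. Then $\mathbf I_r^\circ$ and $\mathbf B_r^\circ$ are deterministic, while $\mathbf S_r^\circ$ and $\nabla U_r^\circ$ are linear in $\xi=(\xi_b)$.

In round $r$, this replacement changes the frequencies and the relative energies by $O(\sigma_{r-1}^{-1/2})$. By Burkholder's inequality and the geometric growth of $\sigma_r$,
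$$|\mathbf S_r-\mathbf S_r^\circ|+|\nabla U_r-\nabla U_r^\circ|=O(\ell),\qquad |\mathbf I_r-\mathbf I_r^\circ|+|\mathbf B_r-\mathbf B_r^\circ|=O(\sqrt{\lambda\sigma_r}).$$
With $\Delta_r^\circ=(\mathbf I_r^\circ)^{-1}\mathbf S_r^\circ$, it follows that

$$\Delta_r=\mathbf I_r^{-1}\mathbf S_r+O(1/\sigma_r)=\Delta_r^\circ+O(\ell/\sigma_r). \tag{4.2}$$

We omit the index when $r=R+1$, so that $\mathbf I^\circ=T'M_\vartheta$. Inserting (4.2) into (4.1) gives
$$\Delta=\mathbf I^{-1}\mathbf S+\Xi+O(\ell T^{-3/2}),\qquad \Xi=(\mathbf I^\circ)^{-1}\big(\nabla U^\circ\Delta^\circ-\mathbf B^\circ[\Delta^\circ,\Delta^\circ]\big)=O(1/T).$$
The vector $\Xi$ is even in $\xi$ and $\Delta^\circ$ is odd, so $\mathbf E_\vartheta[\Xi^\top\Delta^\circ]=0$. Using (4.2) again, we obtain

$$\mathbf E_\vartheta|\Delta|^2=\mathbf E_\vartheta\operatorname{tr}\mathbf I^{-1}+\mathbf E_\vartheta\operatorname{tr}(\mathbf I^{-2}\mathbf M)+O(\ell T^{-2}), \tag{4.3}$$

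where $\mathbf M_r=\mathbf S_r\mathbf S_r^\top-\mathbf I_r$ is a martingale with $\mathbf M_0=0$.

**Step 3: the martingale term.** There is a deterministic linear map $\mathcal D$, of norm $O(T^{-3})$, such that
$$\mathbf I^{-2}=(\mathbf I^\circ)^{-2}+\mathcal D[\mathbf I-\mathbf I^\circ]+O(\lambda T^{-3}).$$
In $\mathbf E_\vartheta\operatorname{tr}(\mathbf I^{-2}\mathbf M)$, the first term contributes zero and the last contributes $O(\lambda T^{-2})$.

Write $\mathbf I-\mathbf I^\circ=\sum_rA_r$, where $A_r$ comes from round $r$. This matrix is determined before round $r$ begins. Hence
$$\mathbf E_\vartheta\operatorname{tr}(\mathcal D[A_r]\mathbf M)=\mathbf E_\vartheta\operatorname{tr}(\mathcal D[A_r]\mathbf M_{r-1}).$$
For $r\ge2$, Step 2 gives two decompositions:

- $A_r$ is a linear function of $\xi$ of size $O(\sigma_r\sigma_{r-1}^{-1/2})$, plus $O(\ell\sigma_r/\sigma_{r-1})$.
- $\mathbf M_{r-1}$, which is $O(\sigma_{r-1})$, is an even function of $\xi$ plus $O(\ell\sqrt{\sigma_{r-1}})$.

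The product of the leading terms has mean zero. So round $r$ contributes $O(\ell\sigma_rT^{-3})$. Summing over $r$,
$$\mathbf E_\vartheta\operatorname{tr}(\mathbf I^{-2}\mathbf M)=O\big((\lambda+\ell)T^{-2}\big).$$

**Step 4: the main term.** Since $\sum_be_b=T'$, expansion at $T'M_\vartheta$ gives
$$\operatorname{tr}\mathbf I^{-1}=\frac{\Phi}{T'}+\frac{\Phi}{T'^2}\sum_be_bD_\vartheta(\nu_b)+O(\lambda T^{-2}).$$
Each round contributes $O(\lambda)$ to the sum. Together with (4.3), this yields

$$T(\mathcal R_T-1)=\mathbf E_\vartheta\sum_be_bD_\vartheta(\nu_b)+O\big(\lambda+\ell+\sqrt{\log T}\big), \tag{4.4}$$

and the first assertion follows.

Now let $\lambda$ be bounded. For $1\le r\le R$, we have $\Delta_r=M_\vartheta(n^r)^{-1}\mathbf S_r+O(1/\sigma_r)$ and $\mathbf E_\vartheta\mathbf S_r\mathbf S_r^\top=\mathbf E_\vartheta\mathbf I_r$. Hence
$$\mathbf E_\vartheta\Delta_r\Delta_r^\top=M_\vartheta(n^r)^{-1}+O(\sigma_r^{-3/2}).$$
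For the $j$th burst of round $r+1$,
$$D_\vartheta(\nu_b)=\kappa_j(q_j^\top\Delta_r)^2+O(\sigma_r^{-3/2}).$$
Its mean is therefore $c_j(n^r)+O(\sigma_r^{-3/2})$. In (4.4), these errors sum to $O(1)$, and the first and last rounds contribute $O(1)$. This proves (3.4). ∎

### 4.2 Lower Bound

In this section, $M(n)$, $c_j$, $q_j$, $\kappa_j$ and $\Gamma$ are evaluated at $\vartheta_0$ unless an argument is shown. We choose small numbers in the order $\varepsilon,\eta,\delta$, and then let $T\to\infty$. The prior is supported within distance $\delta$ of $\vartheta_0$. Constants $C_\varepsilon$ do not depend on $\eta$ or $\delta$. We may assume $\mathbf E\rho\le\Gamma\log T$, since otherwise there is nothing to prove.

**Step 1: a causal filter bank.** Let $j,l$ range over $\pm1,\dots,\pm N$, with $\omega_{-j}=-\omega_j$ and $\kappa_{-j}=\kappa_j$. For $0<\alpha\le1$, and with the frequencies evaluated at $\vartheta$, put
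$$P_{j,\vartheta}(z)=\frac{\alpha}{z-i\omega_j+\alpha}\prod_{l\ne j}\left(\frac{(z-i\omega_l)(1+i\omega_j)}{(z+1)(i\omega_j-i\omega_l)}\right)^2,\qquad Q_{j,\vartheta}=(z-i\omega_j)P_{j,\vartheta}.$$
These filters belong to $\mathcal A$, and $P_{j,\vartheta}(i\omega_l)=\delta_{jl}$.

Near $\omega_j$, uniformly in $\alpha$,
$$|Q_{j,\vartheta}(i\omega)|^2\le(\omega-\omega_j)^2(1+C|\omega-\omega_j|),\qquad |Q_{l,\vartheta}(i\omega)|^2\le C(\omega-\omega_j)^4\quad(l\ne j).$$
Also, $\|Q_{j,\vartheta}\|_\infty\le C\alpha$, while $D_\vartheta$ is bounded below away from its zeros. So we can fix $\alpha=\alpha(\varepsilon)$ such that
$$D_\vartheta(\omega)\ge(1-\varepsilon)\sum_j\kappa_j(\vartheta)|Q_{j,\vartheta}(i\omega)|^2\qquad\text{for all }\omega .$$

Put $\zeta_j(\vartheta,\cdot)=Q_{j,\vartheta}v$. Since $v$ is real, $\zeta_{-j}=\bar\zeta_j$. For small $\delta$,

$$\rho\ge2(1-\varepsilon)^2\sum_{j=1}^N\kappa_j\|\zeta_j(\vartheta,\cdot)\|_T^2. \tag{4.5}$$

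Define also
$$v_j=P_{j,\vartheta_0}v,\qquad n_j(t)=2\|v_j\|_t^2 .$$
The path $n=(n_1,\dots,n_N)$ is adapted and nondecreasing, and its definition does not involve the true parameter. It serves as the schedule of an arbitrary input.

**Step 2: pathwise comparison.** For $j\ge1$, put $\psi_j=\nabla\zeta_j+iq_jv_j$. We claim that for each $\eta>0$ there are $\delta$ and $C$ such that, for $|\vartheta-\vartheta_0|\le\delta$ and all $t\le T$,

$$\big|\|v\|_t^2-|n(t)|\big|+\big|\mathcal I_t-M(n(t))\big|+\sum_{j=1}^N\|\psi_j\|_t^2\le\eta|n(t)|+C\rho. \tag{4.6}$$

Call a quantity *negligible* if, for each $\eta>0$, it is bounded by $\eta\|v\|_t^2+C\rho$ for suitable $\delta$ and $C$.

Suppose that $\Psi_\vartheta\in\mathcal A$ is norm-continuous in $\vartheta$ and that $\Psi_{\vartheta_0}$ vanishes at every $i\omega_j(\vartheta_0)$. Then $\|\Psi_\vartheta v\|_t^2$ is negligible. To prove this, set
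$$\Pi_{\vartheta,s}(z)=\prod_j\frac{z-i\omega_j(\vartheta)}{z-i\omega_j(\vartheta)+s}.$$
The norm $\|\Psi_\vartheta(1-\Pi_{\vartheta,s})\|_\infty$ is arbitrarily small when first $s$ and then $\delta$ are small. For fixed $s$, the quotient $\Psi_\vartheta\Pi_{\vartheta,s}/\Omega_\vartheta$ is bounded in $\mathcal A$. So (3.1) gives the assertion. By Young's inequality, $\|v\|_t\|\Psi_\vartheta v\|_t$ is negligible as well.

This applies to three families of filters.

- The filter that defines $\psi_j$. At $\vartheta_0$ it equals $(z-i\omega_j)\nabla P_{j,\vartheta_0}$. This vanishes at every $i\omega_l$, because the zeros of $P_{j,\vartheta}$ are double.
- The filter $Q_{j,\vartheta_0}$. Call its output $\zeta_j^0$.
- The filter $\Psi_\vartheta-\sum_j\Psi_{\vartheta_0}(i\omega_j(\vartheta_0))P_{j,\vartheta_0}$, where $\Psi_\vartheta$ is $1$ or a component of $\nabla L_\vartheta$.

It remains to control the cross terms between the $v_j$. With the frequencies evaluated at $\vartheta_0$, we have $v_j'=i\omega_jv_j+\zeta_j^0$. Hence $|v_j(t)|^2\le2\|v_j\|_t\|\zeta_j^0\|_t$, and
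$$i(\omega_j-\omega_l)\int_0^tv_j\bar v_l=v_j(t)\bar v_l(t)-\int_0^t\big(\zeta_j^0\bar v_l+v_j\bar\zeta_l^0\big).$$
So $\int_0^tv_j\bar v_l$ is negligible for $j\ne l$.

Expanding $\|v\|_t^2$ and $\mathcal I_t$ by means of the third family shows that the left side of (4.6) is negligible. The bound on its first term lets us replace $\|v\|_t^2$ by $|n(t)|$ on the right. This proves (4.6).

**Step 3: from wasted energy to scheduling cost.** Put
$$b=\log T,\qquad \sigma_t=|n(t)|+b,\qquad \tilde n(t)=n(t)+(\varepsilon|n(t)|+b)\mathbf 1,$$
$$\varphi_j(t)=-i\,v_j(t)\,M(\tilde n(t))^{-1}q_j\qquad(j=1,\dots,N).$$
The vector $\varphi_j(t)$ is bounded and $\mathcal F_t$-measurable. Since $M(\tilde n)\ge c\,\varepsilon\sigma_t\mathrm{Id}$, we have $|\varphi_j|^2dt\le C_\varepsilon\,d\sigma_t/\sigma_t^2$. Thus

$$\int_0^T|\varphi_j|^2dt\le\frac{C_\varepsilon}b,\qquad\int_0^T|\varphi_j|^2\sigma_t\,dt\le C_\varepsilon\log T. \tag{4.7}$$

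Let $\mathcal M_t=\int_0^t\nabla^2y_\vartheta\,dW$. Integration by parts in $\vartheta$, with the data fixed, gives
$$\mathbf E[\zeta_jS_t\mid\mathcal F_t]=-\mathbf E[\nabla\zeta_j\mid\mathcal F_t],\qquad \mathbf E[S_tS_t^\top\mid\mathcal F_t]=\mathbf E[\mathcal I_t-\mathcal M_t-\nabla^2\log\pi\mid\mathcal F_t].$$
Expanding $\mathbf E|\zeta_j+\varphi_j^\top S_t|^2\ge0$, we obtain for almost every $t$
$$\mathbf E|\zeta_j|^2\ge2\operatorname{Re}\mathbf E[\varphi_j^*\nabla\zeta_j]-\mathbf E\big[\varphi_j^*(\mathcal I_t-\mathcal M_t-\nabla^2\log\pi)\varphi_j\big].$$

Insert $\nabla\zeta_j=-iq_jv_j+\psi_j$, and use (4.6) together with $M(n)\le M(\tilde n)$. Integrating in $t$,

$$\mathbf E\|\zeta_j\|_T^2\ge\frac12\,\mathbf E\int_0^Tq_j^\top M(\tilde n)^{-1}q_j\,dn_j-\mathbf E\,\mathrm{Err}_j, \tag{4.8}$$

where
$$\mathrm{Err}_j=\int_0^T\Big(2|\varphi_j||\psi_j|+|\varphi_j|^2\big(\eta\sigma_t+C\rho+|\nabla^2\log\pi|+|\mathcal M_t|\big)\Big)dt .$$

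We bound the error terms. Integration by parts in $t$ and (4.6) give, for large $T$,
$$\int_0^T\frac{|\psi_j|^2}{\sigma_t}\,dt\le\eta(1+\log T)+\frac{C\rho}b .$$
Each entry of $\mathcal M_t$ has quadratic variation at most $C\|v\|_t^2$. The exponential martingale inequality therefore gives
$$\mathbf E\sup_{t\le T}\big(|\mathcal M_t|-\eta\|v\|_t^2\big)\le C/\eta .$$
Moreover, $\|v\|_t^2\le2\sigma_t+C\rho$, the variable $|\nabla^2\log\pi|$ is integrable, and $\mathbf E\rho/b\le\Gamma$. With (4.7) and the Cauchy–Schwarz inequality, these facts yield
$$\mathbf E\,\mathrm{Err}_j\le\big(C_\varepsilon\sqrt\eta+o(1)\big)\log T,$$
uniformly over the inputs under consideration. By (4.5) and (4.8),

$$\mathbf E\rho\ge(1-\varepsilon)^2\,\mathbf E\int_0^T\sum_{j=1}^Nc_j(\tilde n)\,dn_j-\big(C_\varepsilon\sqrt\eta+o(1)\big)\log T. \tag{4.9}$$

**Step 4: closing the path.** We first show that general position implies

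$$c_l(n)\le C\,c_j(n)\qquad\text{for all }j,l\text{ and all }n\in(0,\infty)^N. \tag{4.10}$$

Relabel so that $n_1\ge\dots\ge n_N$. Let $r$ be the first index for which $\sum_{l\le r}F_{\vartheta_0}(\omega_l)$ is invertible. Then $M(n)\ge c\,n_r\mathrm{Id}$, so every $c_l(n)$ is at most $C/n_r$.

By general position, the kernel of $\sum_{l<r}F_{\vartheta_0}(\omega_l)$ contains a unit vector $h$ with $q_j^\top h\ne0$. Therefore
$$q_j^\top M(n)^{-1}q_j\ge\frac{(q_j^\top h)^2}{h^\top M(n)h}\ge\frac c{n_r}.$$
There are finitely many orderings, so (4.10) follows.

Since $d\tilde n_j=dn_j+\varepsilon\,d|n|$, inequality (4.10) gives
$$\int_0^T\sum_jc_j(\tilde n)\,d\tilde n_j\le(1+C\varepsilon)\int_0^T\sum_jc_j(\tilde n)\,dn_j,$$
with $C$ independent of $\varepsilon$.

By (3.1) and (4.6), $|n(T)|\ge T/4$ with probability $1-O(\log T/T)$. On this event, extend $\tilde n$ by the segment from $\tilde n(T)$ to $|\tilde n(T)|\mathbf 1$. Every coordinate of $\tilde n(T)$ is at least $c\,\varepsilon|\tilde n(T)|$, so the segment costs at most $C_\varepsilon$.

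The extended path starts at $b\mathbf 1$. It is a cycle with dilation at least $T/(4b)$. By (2.1), its cost is at least $\Gamma\log(T/(4b))$. Substituting in (4.9),
$$\frac{\mathbf E\rho}{\log T}\ge\frac{(1-\varepsilon)^2}{1+C\varepsilon}\,\Gamma-C_\varepsilon\sqrt\eta-o(1).$$
Choose $\varepsilon$ and then $\eta$ small enough that the right side eventually exceeds $\Gamma'$. ∎
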